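# Stabilization with an Unknown Quadratic Certificate: Online Control of State-Dependent Systems from Models and Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time nonlinear systems in state-dependent form and assume that a quadratic certificate exists. That is, some $\Gamma\succ0$ and some state-dependent gain make every frozen closed-loop matrix over a ball contractive at a prescribed rate. Polytopic designs search for a certificate through up to exponentially many linear matrix inequalities (LMIs). We show that it does not have to be found. An online controller that imposes one state-dependent LMI per step and stores two linear inequalities is recursively feasible and attains the prescribed rate. This holds on an explicit smaller ball, and globally if the certificate is global. The overshoot is at most $\sqrt{e\kappa\chi}$, where $\kappa$ is the condition number of $\Gamma$ and $\chi=(\operatorname{tr}\Gamma/n)^n/\det\Gamma$. The result covers bounded disturbances. It extends to noisy data, with $e$ replaced by a constant that depends on $n$ and on a noise margin. The factor $\sqrt\chi$ can be exponential in $n$. With noisy data, we prove it unavoidable for deterministic controllers that access the basis functions through at most $2^{n/3-1}$ evaluations. Without disturbances, any slightly shrunk certified ellipsoid is recovered as a region of attraction. For a known model this takes polynomially many simulation steps. With noisy data it holds in all but polynomially many runs, each flagged before the state leaves the ball.

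## I. Introduction

Writing a nonlinear system as $x^+=A(x)x+B(x)u$ makes linear design tools available. When $A$ and $B$ are unknown combinations of known basis functions, these tools can be driven directly by data. Offline designs look for one Lyapunov matrix that is valid over a whole region. They come with guarantees, but must either enumerate the variation of the matrices or over-approximate it. Online designs solve a small problem at the current state. They are cheap, but their Lyapunov matrix changes at every step and the guarantee is lost. This paper asks whether an online design can succeed whenever the ideal offline design would, and at what cost.

*Related Work:*

Data-dependent LMIs for linear systems were given in [2]. They were combined with Petersen's lemma in [3] and with basis-function libraries in [4]. Our starting point is the work of Li, Huang and Zhao [1]. They enclose $p$ basis functions in a box and compute a fixed gain from up to $2^p$ vertex LMIs. They leave open how to exploit the correlations among the entries to avoid this growth, and how to design state-dependent gains from data. Verifying an LMI over a box is NP-hard [5]. The known ways around this include conservative relaxations [6] and sequential offline algorithms with probabilistic guarantees [7], [8].

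The state-dependent Riccati equation (SDRE) method [9] is the standard online design. Its data-driven version [10] has no guarantee of recursive feasibility, and the partial remedy discussed in [1, Sec. I] needs noise-free data. The gain updates of [11] preserve transient bounds locally. The online LMI controller of [12] needs an input matrix of full row rank or predictions of future matrices. The adaptive schemes [13]–[15] learn an unknown plant, and exponential transients are known to be unavoidable in that setting [14]. Here the object being learned is the Lyapunov matrix.

Our main lemma concerns the maximum of several control Lyapunov functions. In general this is not a control Lyapunov function, because its members may require different inputs [16]. We also borrow Sion's minimax theorem [17] and the aggregation of cuts from bundle methods [18]. Trace–determinant potentials are familiar from quasi-Newton methods [19], and $\chi$ is Kaporin's condition number [20].

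*Contributions:*

We show that the maximum over a *convex* set of quadratic certificates is a control Lyapunov function once each member is weighted by its determinant. This maximum can only decrease when candidates are discarded, so the controller can learn while it regulates. Assuming that a certificate exists, we obtain the following.

- An online controller is recursively feasible, attains the rate of the unknown certificate, and is robust to disturbances (Theorems 1 and 3). No polytope is formed, and the certificate may use any state-dependent gain. The hypothesis holds, for some rate, whenever the LMIs of [1] are feasible.
- Without disturbances, the controller recovers certified regions of attraction up to an arbitrarily small shrinkage (Corollary 1 and Theorem 4). With noisy data, a bounded number of flagged runs must be excluded.
- A lower bound for deterministic controllers with a limited number of library evaluations shows that the factor $\sqrt\chi$ in our overshoot cannot be improved (Theorem 5).

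*Notations and Definition:*

We write $|x|$ and $\|M\|$ for the Euclidean and induced norms, $|w|_\infty:=\sup_k|w(k)|$, and $\ast$ for symmetric blocks. The positive semidefinite $d\times d$ matrices form $\mathbb S^d_+$, and $\operatorname{adj}$ is the adjugate. For $\Gamma\succ0$, let $\|x\|_\Gamma:=(x^\top\Gamma^{-1}x)^{1/2}$ and $\mathcal E(\Gamma):=\{x:\|x\|_\Gamma\le1\}$. Let $\mathcal B_r:=\{x:|x|\le r\}$, with $\mathcal B_\infty=\mathbb R^n$. For $\Gamma\succ0$ of order $n$,
$$\kappa(\Gamma):=\frac{\lambda_{\max}(\Gamma)}{\lambda_{\min}(\Gamma)},\qquad \chi(\Gamma):=\frac{(\operatorname{tr}\Gamma/n)^n}{\det\Gamma}\in[1,\kappa(\Gamma)^{n-1}].$$
A subset of $\mathbb S^d_+$ is *admissible* if it is compact, convex and contains a positive definite matrix. A region of attraction (ROA) is a set of initial states from which $x(k)\to0$ when the controller is initialized as prescribed. All optimization problems are assumed to be solved exactly.

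## II. Model-Based Controller

### A. Problem Formulation

Consider
$$x^+=A(x)x+B(x)u+w, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and a disturbance $w$. No regularity of $A$ or $B$ is needed. Fix a rate $\gamma\in(0,1)$ and a radius $r\in(0,\infty]$. We call $\Gamma\succ0$ a *certificate* if for every $x\in\mathcal B_r$ there is a matrix $K(x)$ with
$$\|(A(x)+B(x)K(x))z\|_\Gamma\le\gamma\|z\|_\Gamma\qquad\forall z\in\mathbb R^n. \tag{2}$$
This is the Lyapunov condition of [1, Lem. 1] before any polytopic relaxation, except that the gain may depend on $x$. Positive multiples of a certificate are certificates.

**Problem 1.** Suppose that a certificate exists but is unknown. Design a controller that attains the rate $\gamma$ by solving, at each step, convex programs of polynomial size that does not grow with time.

### B. Model-Based Controller Design

At a state $x$, let $\mathcal Y(x):=\{A(x)x+B(x)u:u\in\mathbb R^m\}$ and
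$$\mathcal F(x):=\left\{\Gamma\in\mathbb S^n_+:\ \begin{bmatrix}\gamma^2\Gamma&\ast\\A(x)\Gamma+B(x)Y&\Gamma\end{bmatrix}\succeq0\ \text{ for some }Y\right\}. \tag{3}$$
Both sets are closed and convex. For $\mathcal F(x)$, closedness holds because the LMI bounds $B(x)Y$ in terms of $\Gamma$. By a Schur complement with $K=Y\Gamma^{-1}$, a matrix $\Gamma\succ0$ lies in $\mathcal F(x)$ exactly when (2) can be met at $x$.

Fix $\alpha\ge1$. For $\Gamma\in\mathbb S^d_+$, $y\in\mathbb R^d$ and an admissible set $\mathcal S$, define
$$J(\Gamma,y):=(\det\Gamma)^{\alpha-1}\,y^\top\operatorname{adj}(\Gamma)\,y,\qquad V_{\mathcal S}(y):=\max_{\Gamma\in\mathcal S}J(\Gamma,y)^{1/2}, \tag{4}$$
with $0^0:=1$. For $\Gamma\succ0$ we have $J(\Gamma,y)=(\det\Gamma)^\alpha\|y\|_\Gamma^2$. The function $V_{\mathcal S}$ is a norm, and it is monotone in $\mathcal S$.

In the hypothesis of the next lemma, each candidate $\Gamma$ chooses its own successor. In the conclusion, one successor serves the whole set.

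**Lemma 1.** *Let $\mathcal S\subset\mathbb S^d_+$ be admissible, let $\mathcal Y\subset\mathbb R^d$ be closed and convex, and let $z\in\mathbb R^d$. Suppose that for every positive definite $\Gamma\in\mathcal S$, some $y\in\mathcal Y$ satisfies $\|y\|_\Gamma\le\gamma\|z\|_\Gamma$. Then $\min_{y\in\mathcal Y}V_{\mathcal S}(y)\le\gamma V_{\mathcal S}(z)$.*

*Proof.* If $y\ne0$ and the columns of $N_y$ are an orthonormal basis of $y^\perp$, then
$$y^\top\operatorname{adj}(\Gamma)\,y=|y|^2\det(N_y^\top\Gamma N_y). \tag{5}$$
So $J$ is log-concave in $\Gamma$, although $\|y\|_\Gamma^2$ is convex in $\Gamma$. The minimum over $y$ and the maximum over $\Gamma$ can therefore be exchanged. Appendix A gives the full argument. ∎

To keep the memory bounded, we replace past constraints by half-spaces. Let $f$ be $\det$, or $J(\cdot,y)$ with $y\ne0$, and let $\Gamma^\circ$ maximize $f$ over $\mathcal S$. Put
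$$\operatorname{cut}(f,\mathcal S):=\{\Gamma\in\mathbb S^d_+:\ \operatorname{tr}\big(\nabla\ln f(\Gamma^\circ)\,(\Gamma-\Gamma^\circ)\big)\le0\}. \tag{6}$$
For $y=0$, let the cut be $\mathbb S^d_+$.

**Controller.** Choose $\alpha\ge1$ and an admissible set $\mathcal H$, and initialize the memory as $\mathcal M_0:=\mathcal H$. At time $k$:

1. Form $\mathcal S_k:=\mathcal M_k\cap\mathcal F(x(k))$.
2. Find a minimizer $y_k$ of $V_{\mathcal S_k}$ over $\mathcal Y(x(k))$, and apply an input that generates $y_k$.
3. Store $\mathcal M_{k+1}:=\mathcal H\cap\operatorname{cut}(J(\cdot,y_k),\mathcal S_k)\cap\operatorname{cut}(\det,\mathcal S_k)$.

The controller is *recursively feasible* if every $\mathcal S_k$ is admissible. Each $\mathcal S_k$ is described by $\mathcal H$, two linear inequalities and one LMI. By (5), evaluating $V_{\mathcal S_k}$ or either cut is a determinant maximization problem [21]. Step 2 minimizes a norm over a convex set.

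**Lemma 2.** *Suppose that $\mathcal S_k$, $\mathcal Y(x(k))$ and $z$ satisfy the hypotheses of Lemma 1. Then $\mathcal S_k\subseteq\mathcal M_{k+1}$, the determinant has the same maximum on these two sets, and*
$$V_{\mathcal M_{k+1}}(y_k)\le\gamma V_{\mathcal M_k}(z). \tag{7}$$

*Proof.* By log-concavity, each cut contains $\mathcal S_k$ without raising the maximum of its function. Lemma 1 then gives (7). See Appendix B. ∎

**Theorem 1.** *Run the controller with $\alpha=1$ and $\mathcal H=\{\Gamma\in\mathbb S^n_+:\operatorname{tr}\Gamma\le n\}$. Let $\Gamma_\star$ be any certificate, and put $M:=\sqrt{e\,\kappa(\Gamma_\star)\chi(\Gamma_\star)}$. If $M\big(|x(0)|+|w|_\infty/(1-\gamma)\big)\le r$, then the controller is recursively feasible and*
$$|x(k)|\le M\Big(\gamma^k|x(0)|+\frac{|w|_\infty}{1-\gamma}\Big)\qquad\forall k\ge0. \tag{8}$$
*In particular, for $w\equiv0$ the ball $\mathcal B_{r/M}$ is an ROA, and it is all of $\mathbb R^n$ if $r=\infty$.*

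*Proof.* No step discards a certificate with trace $n$. Hence $V_{\mathcal M_k}$ dominates a fixed multiple of $\|\cdot\|_{\Gamma_\star}$, while it contracts by (7). Appendix C carries out the induction. ∎

**Remark 1.** The controller knows neither $\Gamma_\star$ nor $M$, so (8) holds with the best certificate. A controller that is given $\Gamma_\star$ has overshoot at most $\sqrt\kappa$. The extra factor is $\sqrt{e\chi}$, which does not depend on $\gamma$ or on the complexity of $A(\cdot)$ and $B(\cdot)$. Only the current matrices are used. So the theorem also applies to any linear time-varying system that has a common certificate and whose matrices are revealed one at a time.

### C. Recovering the Certified Region of Attraction

The ball $\mathcal B_{r/M}$ can be much smaller than an ellipsoid $\mathcal E(\Gamma_\star)\subseteq\mathcal B_r$. We now show that the loss occurs only while the memory is shrinking. Let $v(\mathcal S):=\max_{\Gamma\in\mathcal S}\det\Gamma$.

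**Lemma 3.** *If $\mathcal S$ is admissible and $\bar\Gamma\in\mathcal S$ attains $v(\mathcal S)$, then*
$$v(\mathcal S)^\alpha\|y\|_{\bar\Gamma}^2\le V_{\mathcal S}(y)^2\le e^{1/\alpha}\,v(\mathcal S)^\alpha\|y\|_{\bar\Gamma}^2 . \tag{9}$$

*Proof.* Optimality of $\bar\Gamma$ bounds $\operatorname{tr}(\bar\Gamma^{-1}\Gamma)$ on $\mathcal S$, which reduces (9) to a scalar inequality. See Appendix D. ∎

Let $r<\infty$ and $\varepsilon\in(0,1]$, and let $\mathcal X_0$ be a desired set of initial states. Define
$$\mathcal H_0:=\{\Gamma\in\mathbb S^n_+:\ \Gamma\preceq r^2I,\ \ e^{2\varepsilon}xx^\top\preceq\Gamma\ \ \forall x\in\mathcal X_0\}. \tag{10}$$
The second condition is a single LMI when $\mathcal X_0$ is a point or a centered ellipsoid.

We operate the plant in *runs*. Each run starts at an arbitrary point of $\mathcal X_0$ and inherits the final memory of the previous run as its $\mathcal M_0$. After Step 1, the controller raises an *alarm* if $v(\mathcal S_k)<e^{-\varepsilon^2}v(\mathcal M_0)$. An alarm ends the run, with final memory $\mathcal H\cap\operatorname{cut}(\det,\mathcal S_k)$. We claim nothing about the plant after an alarm.

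**Theorem 2.** *Let $w\equiv0$, $\alpha=1/\varepsilon$ and $\mathcal H=\mathcal H_0$. Suppose that some certificate satisfies $e^\varepsilon\mathcal X_0\subseteq\mathcal E(\Gamma_\star)\subseteq\mathcal B_r$. Then in every run, $\mathcal S_k$ is admissible and $|x(k)|\le r\gamma^k$ at all times, including the time of an alarm. Over any sequence of runs there are at most $\varepsilon^{-2}\,n\ln\kappa(\Gamma_\star)$ alarms.*

*Proof.* By (7) and (9), the bound on $|x(k)|$ can fail only after $v$ has dropped. The value of $v$ never increases and never falls below the determinant of a certificate in $\mathcal H$. See Appendix E. ∎

When the model is known, all alarms can be spent in simulation.

**Corollary 1.** *Let $w\equiv0$ and $\bar\kappa\ge1$, and put $L:=\lceil(1+n\ln\bar\kappa)/(2\ln(1/\gamma))\rceil$. There is a controller that first simulates at most $L(1+\varepsilon^{-2}n\ln\bar\kappa)$ steps of the scheme above and has the following property. For every certificate with $\kappa(\Gamma_\star)\le\bar\kappa$ and $\mathcal E(\Gamma_\star)\subseteq\mathcal B_r$, the set $e^{-\varepsilon}\mathcal E(\Gamma_\star)$ is an ROA, and trajectories starting in it remain in $\mathcal B_r$.*

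*Proof.* Take $\mathcal X_0=\{x(0)\}$ and simulate runs of $L$ steps until one has no alarm. Theorem 2 bounds their number. Apply the inputs of the last run to the plant. Then $|x(k)|\le r\gamma^k$ for $k\le L$, and $|x(L)|\le r/\sqrt{e\bar\kappa^n}\le r/M$. From time $L$ on, use the controller of Theorem 1. ∎

## III. Data-Driven Controller

### A. Problem Formulation

We adopt the setting of [1].

**Assumption 1.** The plant is
$$x^+=Z\phi(x,u)+w,\qquad \phi(x,u):=Q(x)\begin{bmatrix}x\\u\end{bmatrix}, \tag{11}$$
where the library $Q(x)\in\mathbb R^{p\times(n+m)}$ can be evaluated and $Z\in\mathbb R^{n\times p}$ is unknown.

An experiment provides $T$ transitions. Their regressors $\phi$ form the columns of $\Phi_0$, and their successor states form the columns of $X_1$.

**Assumption 2.** The matrix $\Phi_0$ has full row rank, and $X_1=Z\Phi_0+D$ with $DD^\top\preceq\Theta$ for a known $\Theta$.

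Let $\mathbf A:=\Phi_0\Phi_0^\top$, $Z_c:=X_1\Phi_0^\top\mathbf A^{-1}$ and $\mathbf Q:=\Theta-X_1X_1^\top+Z_c\mathbf AZ_c^\top$. Completing the square shows that the coefficients consistent with the data are those with $(Z-Z_c)\mathbf A(Z-Z_c)^\top\preceq\mathbf Q$. If $\mathbf Q=0$, the model is known and Section II applies. Otherwise, put
$$E:=(\mathbf Q/\operatorname{tr}\mathbf Q)^{1/2},\qquad F:=(\operatorname{tr}\mathbf Q)^{1/2}\mathbf A^{-1/2},\qquad \mathcal C_\beta:=\{Z_c+\beta E\Upsilon F:\|\Upsilon\|\le1\}. \tag{12}$$
The consistent set is $\mathcal C_1$ [3, Prop. 1], and $\operatorname{tr}(EE^\top)=1$.

We call $\Gamma\succ0$ a *certificate with margin $\beta$* if for every $x\in\mathcal B_r$ there is a matrix $K(x)$ with
$$\Big\|\hat ZQ(x)\begin{bmatrix}I\\K(x)\end{bmatrix}z\Big\|_\Gamma\le\gamma\|z\|_\Gamma\qquad\forall z\in\mathbb R^n,\ \ \forall\hat Z\in\mathcal C_\beta. \tag{13}$$
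We will need $\beta>1$, which costs an arbitrarily small amount of rate. Indeed,
$$Z_c+\beta\Delta=\tfrac{\beta+1}{2}(Z_c+\Delta)-\tfrac{\beta-1}{2}(Z_c-\Delta).$$
So if (13) holds on $\mathcal C_1$ with a rate $\gamma_0\in(0,\gamma)$, it holds with rate $\gamma$ and margin $\gamma/\gamma_0$. Every solution of the vertex LMIs in [1, Thm. 4] is therefore a certificate with some margin $\beta>1$, for $\gamma$ close enough to one.

**Problem 2.** Suppose that a certificate with margin $\beta>1$ exists but is unknown. Solve Problem 1 with one controller for all $Z\in\mathcal C_1$.

### B. Data-Driven Controller Design

Maximizing $J$ over the uncertain successor would destroy its log-concavity. Instead, we let the controller choose an ellipsoid that contains all possible successors, and we apply Lemma 1 to its center and size.

We say that $z=(\hat x,s)\in\mathbb R^{n+1}$ *covers* $x$ if $x=\hat x+E\omega$ for some $|\omega|\le s$. The candidates now form the set $\mathcal D$ of matrices $\Lambda=\operatorname{blkdiag}(H,\tau)$ with $H\in\mathbb S^n_+$ and $\tau\ge0$. To each we attach $\Gamma_\Lambda:=H+\tau EE^\top$, which has the same trace as $\Lambda$.

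Redefine $\mathcal F(x)$ as the set of $\Lambda\in\mathcal D$ for which there exist $Y$ and $\sigma\in[0,\tau]$ with
$$\begin{bmatrix}\gamma^2\Gamma_\Lambda&\ast&\ast\\Z_c\Omega&\Gamma_\Lambda-\sigma EE^\top&\ast\\F\Omega&0&\sigma I\end{bmatrix}\succeq0,\qquad \Omega:=Q(x)\begin{bmatrix}\Gamma_\Lambda\\Y\end{bmatrix}. \tag{14}$$
This is one LMI of order $2n+p$. Also redefine
$$\mathcal Y(x):=\big\{(Z_c\phi(x,u)-E\nu,\ s):\ u\in\mathbb R^m,\ \nu\in\mathbb R^n,\ |F\phi(x,u)|+|\nu|\le s\big\}. \tag{15}$$
Both sets are convex. They are closed because $\Lambda$ bounds $(\Omega,\sigma)$ in (14), and $s$ bounds $(\phi,\nu)$ in (15). The auxiliary variable $\nu$ is what allows the multiplier $\sigma$ to vary with the state. The data-driven controller consists of Steps 1–3 with these sets and $d=n+1$.

**Lemma 4.** *Let $\Lambda\in\mathcal D$ be positive definite and let $x\in\mathbb R^n$.*

*(a) If $z$ covers $x$, then $\|x\|_{\Gamma_\Lambda}\le\|z\|_\Lambda$. Some cover of $x$ gives equality.*

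*(b) If $y\in\mathcal Y(x)$ is generated by $u$, then $y$ covers $Z\phi(x,u)$ for every $Z\in\mathcal C_1$.*

*(c) If $\Lambda\in\mathcal F(x)$, then some $y\in\mathcal Y(x)$ satisfies $\|y\|_\Lambda\le\gamma\|x\|_{\Gamma_\Lambda}$.*

*Proof.* Part (b) follows from (12). Parts (a) and (c) split a vector along the two terms of $\Gamma_\Lambda$ and use the Cauchy–Schwarz inequality. See Appendix F. ∎

Put $c_\beta:=\beta^2(1-\beta^{-2})^{-n}$. For $\beta=\sqrt{n+1}$ we have $c_\beta\le e(n+1)$.

**Lemma 5.** *If $\Gamma_\star$ is a certificate with margin $\beta>1$, there is a positive definite $\Lambda_\star\in\bigcap_{x\in\mathcal B_r}\mathcal F(x)$ with*
$$\Gamma_{\Lambda_\star}=\Gamma_\star,\qquad \det\Lambda_\star\ge\frac{\lambda_{\min}(\Gamma_\star)\det\Gamma_\star}{c_\beta\|E\|^2}. \tag{16}$$

*Proof.* Petersen's lemma gives a multiplier at each state, and the margin bounds all these multipliers by one $\tau$. See Appendix G. ∎

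The following theorem solves Problem 2.

**Theorem 3.** *Under Assumptions 1 and 2, run the data-driven controller with $\alpha=1$ and $\mathcal H=\{\Lambda\in\mathcal D:\operatorname{tr}\Lambda\le n\}$. Let $\Gamma_\star$ be any certificate with margin $\beta>1$, and put*
$$M:=\sqrt{c_\beta\,\kappa(\Gamma_\star)\chi(\Gamma_\star)}.$$
*If $M\big(|x(0)|+|w|_\infty/(1-\gamma)\big)\le r$, then the controller is recursively feasible and (8) holds. This is true for every $Z\in\mathcal C_1$, even if $Z$ changes within $\mathcal C_1$ at every step.*

*Proof.* Repeat the proof of Theorem 1, with a cover of $x(k)$ in place of $x(k)$ and $\Lambda_\star$ in place of $\Gamma_\star$. See Appendix H. ∎

### C. Recovering the Certified Region of Attraction

Runs and alarms are defined as in Section II-C.

**Theorem 4.** *Under Assumptions 1 and 2, let $w\equiv0$, $r<\infty$, $\alpha=1/\varepsilon$ and $\mathcal H=\{\Lambda\in\mathcal D:\Gamma_\Lambda\in\mathcal H_0\}$. Suppose that some certificate with margin $\beta>1$ satisfies $e^\varepsilon\mathcal X_0\subseteq\mathcal E(\Gamma_\star)\subseteq\mathcal B_r$. Then in every run, $\mathcal S_k$ is admissible and $|x(k)|\le r\gamma^k$ at all times, including the time of an alarm. For any initial states in $\mathcal X_0$ and any coefficients in $\mathcal C_1$, the total number of alarms is at most*
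$$\varepsilon^{-2}\big(n\ln\kappa(\Gamma_\star)+\ln c_\beta\big).$$

*Proof.* The proof of Theorem 2 carries over with the same substitutions. See Appendix I. ∎

The bound involves neither the library size $p$ nor the rate $\gamma$.

**Remark 2.** The theorems assume that a certificate exists, and they do not verify this. The controller can, however, refute it. If some $\mathcal S_k$ is not admissible while all visited states lie in $\mathcal B_r$, then no certificate of the assumed kind exists.

## IV. Comparative Study and Lower Bound

### A. Comparative Study

Consider $x_1^+=c(x)^\top x$, $x_2^+=u$, where
$$c(x)=(1-t)\,(4,1)+t\,(\tfrac12,0),\qquad t=\min\{1,|x_2|\}.$$
Take $\Gamma_\star=\left[\begin{smallmatrix}1&-4\\-4&65/4\end{smallmatrix}\right]$ and $K(x)=-4c(x)^\top$. The frozen closed loop is $z\mapsto(c^\top z)(1,-4)$, and $\|(1,-4)\|_{\Gamma_\star}=1$. Moreover, $c^\top\Gamma_\star c=1/4$ at $t=0$ and $t=1$, so by convexity it is at most $1/4$ in between. Thus $\Gamma_\star$ is a global certificate, and the controller of Theorem 1 stabilizes the system globally with rate $1/2$.

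The vertex LMIs of [1] are infeasible for every $r\ge1$, because their box has the unstabilizable vertex $c=(4,0)$.

The SDRE controller with unit weights diverges. Its Riccati solution has the form $I+\pi cc^\top$ with $\pi\ge1$, so
$$u=-\frac{\pi c_1c_2}{2+\pi c_2^2}\,c^\top x .$$
From $(s,0)$ with $s\ge1$, the state moves to $(4s,u)$ with $|u|>1$, and then to $(2s,0)$.

### B. Lower Bound

Our controller evaluates the library only at the states it visits. With noisy data, exponentially many further evaluations still do not remove the factor $\sqrt\chi$.

**Theorem 5.** *Let $q\ge1$ be an integer, and let $\kappa>1$, $\beta>1$, $\gamma\in(0,1)$, $n=3q+3$ and $m=q$. There exist a data set, a bound $\Theta$, a unit vector $x(0)$, and a finite family of plants (11) with $w\equiv0$ and bounded Lipschitz libraries, with the following properties.*

*(a) Each plant satisfies Assumption 2 with these data. Each has a certificate on $\mathbb R^n$ with margin $\beta$, condition number $\kappa$ and $\chi=\big((1+\kappa)^2/(4\kappa)\big)^q$.*

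*(b) Consider any deterministic causal controller that knows the data and the family, observes the state, and otherwise accesses the plant only through at most $2^q$ evaluations of $Q$ before time $q$. Then for some plant in the family,*
$$|x(q+1)|\ge\tfrac12\sqrt\chi\;\gamma^{q+1}.$$

*Proof.* The state passes through $q$ stages, and the correct input for each stage depends on a sign. That sign is visible only in one of $2^{q+1}$ orthants. The uncertain coefficients lead the state there just after the input has been chosen. The construction is in Appendix J. ∎

For $\beta=\sqrt{n+1}$, Theorem 3 is within the factor $2\sqrt{e(n+1)\kappa}$ of this exponentially large bound. We do not claim that the dependence of $c_\beta$ on $\beta$ is optimal.

The same family meets the hypothesis of Theorem 4 with $\mathcal X_0=\{x(0)\}$ and $r=\sqrt2\,e^\varepsilon$. If $\gamma(1+\kappa)>2\sqrt\kappa$ and $q$ is large, every controller in (b) lets some plant leave $\mathcal B_r$. For such controllers, the exceptional runs of Theorem 4 cannot be eliminated.

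## V. Conclusion

For systems in state-dependent form, the existence of a quadratic certificate is enough to attain its decay rate online, from a model or from noisy data. The controller needs one LMI at the current state and a memory of fixed size. The cost of not knowing the certificate is a transient governed by $\sqrt\chi$, which Theorem 5 shows to be necessary for deterministic controllers with limited access to the library.

Our comparison class consists of quadratic certificates for a given state-dependent representation. State-dependent Lyapunov matrices, input saturation and the effect of solver errors are not treated here.

## Appendix: Proofs of the Theoretical Results

### A. Proof of Lemma 1

Identity (5) is the formula for the $(1,1)$ cofactor of $\Gamma$ in an orthonormal basis that starts with $y/|y|$. An empty determinant equals one. It follows that $J(\cdot,y)$ is log-concave on $\mathbb S^d_+$, nondecreasing in the semidefinite order, and homogeneous of degree $\alpha d-1$. Also, $J$ is continuous, and $J(\Gamma,\cdot)$ is a convex quadratic form.

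Sion's theorem [17] applies to a continuous function that is quasi-concave in a variable ranging over a compact convex set and quasi-convex in a variable ranging over a convex set. It gives
$$\inf_{y\in\mathcal Y}\max_{\Gamma\in\mathcal S}J(\Gamma,y)=\max_{\Gamma\in\mathcal S}h(\Gamma),\qquad h(\Gamma):=\inf_{y\in\mathcal Y}J(\Gamma,y).$$
For positive definite $\Gamma\in\mathcal S$, the hypothesis gives $h(\Gamma)\le\gamma^2J(\Gamma,z)\le\gamma^2V_{\mathcal S}(z)^2$.

For singular $\Gamma\in\mathcal S$, pick a positive definite $\Gamma_1\in\mathcal S$ and $t\in(0,1)$. By monotonicity and homogeneity,
$$(1-t)^{\alpha d-1}h(\Gamma)\le h\big((1-t)\Gamma+t\Gamma_1\big)\le\gamma^2V_{\mathcal S}(z)^2 .$$
Letting $t\to0$ gives the same bound for $h(\Gamma)$. Finally, the infimum of $V_{\mathcal S}$ over $\mathcal Y$ is attained because $V_{\mathcal S}$ is a norm and $\mathcal Y$ is closed and nonempty. ∎

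### B. Proof of Lemma 2

Let $f$ and $\Gamma^\circ$ be as in (6), with $\mathcal S=\mathcal S_k$. Admissibility gives $f(\Gamma^\circ)>0$. By (5), $\ln f$ is a constant plus a nonnegative combination of log-determinants of matrices that are positive definite at $\Gamma^\circ$. So it is differentiable there, with some gradient $P$.

Optimality of $\Gamma^\circ$ over the convex set $\mathcal S_k$ gives $\mathcal S_k\subseteq\operatorname{cut}(f,\mathcal S_k)$. For $\Gamma$ in the cut, concavity gives
$$\ln f(\Gamma)\le\ln f(\Gamma^\circ)+\operatorname{tr}\big(P(\Gamma-\Gamma^\circ)\big)\le\ln f(\Gamma^\circ).$$
Since $\mathcal S_k\subseteq\mathcal H$, we get $\mathcal S_k\subseteq\mathcal M_{k+1}$. Both $\det$ and $J(\cdot,y_k)$ have the same maximum on these two sets, and for $y_k=0$ the latter is trivial. By Lemma 1 and $\mathcal S_k\subseteq\mathcal M_k$,
$$V_{\mathcal M_{k+1}}(y_k)=V_{\mathcal S_k}(y_k)\le\gamma V_{\mathcal S_k}(z)\le\gamma V_{\mathcal M_k}(z).\qquad∎$$

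### C. Proof of Theorem 1

Write $\kappa$ and $\chi$ for their values at $\Gamma_\star$, and scale $\Gamma_\star$ to have trace $n$. Then $\Gamma_\star\in\mathcal H$, $\det\Gamma_\star=1/\chi$ and $\lambda_{\max}(\Gamma_\star)\le\kappa$. Hence
$$|x|\le\sqrt{\kappa\chi}\,V_{\mathcal M}(x)\qquad\text{whenever }\Gamma_\star\in\mathcal M.$$
For $\Gamma\in\mathcal H$, the matrix $N_y^\top\Gamma N_y$ has order $n-1$ and trace at most $n$. Its determinant is at most $e$ by the AM–GM inequality. So (5) gives $V_{\mathcal H}(y)\le\sqrt e\,|y|$.

Put $b_k:=\gamma^k|x(0)|+|w|_\infty/(1-\gamma)$, so that $b_{k+1}=\gamma b_k+|w|_\infty$. We prove by induction that
$$\Gamma_\star\in\mathcal M_k\qquad\text{and}\qquad V_{\mathcal M_k}(x(k))\le\sqrt e\,b_k .$$
This holds for $k=0$. If it holds for $k$, then $|x(k)|\le Mb_k\le r$, which is (8) at time $k$. Thus $\Gamma_\star\in\mathcal F(x(k))$, and $\mathcal S_k$ is admissible.

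By (3), Lemma 2 applies with $z=x(k)$. Hence $\Gamma_\star\in\mathcal M_{k+1}$. Since $x(k+1)=y_k+w(k)$,
$$V_{\mathcal M_{k+1}}(x(k+1))\le\gamma V_{\mathcal M_k}(x(k))+V_{\mathcal H}(w(k))\le\sqrt e\,b_{k+1}.\qquad∎$$

### D. Proof of Lemma 3

The left inequality holds because $\bar\Gamma\in\mathcal S$. For the right one, a congruence reduces to the case $\bar\Gamma=I$. Optimality then gives $\operatorname{tr}\Gamma\le d$ on $\mathcal S$.

Let $\Gamma\in\mathcal S$ be positive definite, with eigenvalues $g_i$ and smallest eigenvalue $g$. Each term $\ln g_i-g_i+1$ is nonpositive, so
$$\ln\det\Gamma\le\sum_i(\ln g_i-g_i+1)\le\ln g-g+1 .$$
For $|y|=1$ this gives $\ln J(\Gamma,y)\le(\alpha-1)\ln g+\alpha(1-g)$. If $\alpha=1$, the right side is at most $1$. If $\alpha>1$, its maximum over $g>0$ is attained at $g=1-1/\alpha$ and equals
$$1+(\alpha-1)\ln(1-1/\alpha)\le1/\alpha .$$
Positive definite matrices are dense in $\mathcal S$, and $J$ is continuous. ∎

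### E. Proof of Theorem 2

Scale $\Gamma_\star$ up until $\lambda_{\max}(\Gamma_\star)=r^2$. Then $\Gamma_\star\in\mathcal H_0$ and $\det\Gamma_\star\ge r^{2n}\kappa^{-n}$.

Consider a run that starts with $\Gamma_\star\in\mathcal M_0$. Let $\bar\Gamma_k\in\mathcal M_k$ attain $v_k:=v(\mathcal M_k)$. By (10), $\|x(0)\|_{\bar\Gamma_0}\le e^{-\varepsilon}$. Suppose that $x(0),\dots,x(k-1)$ lie in $\mathcal B_r$ and that no alarm occurred at those times. Lemma 2 gives $\Gamma_\star\in\mathcal M_k$ and $v_k\ge e^{-\varepsilon^2}v_0$. By (7), (9) and $\alpha=1/\varepsilon$,
$$v_k^\alpha\|x(k)\|^2_{\bar\Gamma_k}\le V_{\mathcal M_k}(x(k))^2\le\gamma^{2k}V_{\mathcal M_0}(x(0))^2\le\gamma^{2k}e^{-\varepsilon}v_0^\alpha\le\gamma^{2k}v_k^\alpha . \tag{17}$$
Since $\bar\Gamma_k\preceq r^2I$, we obtain $|x(k)|\le r\gamma^k$, and hence $\Gamma_\star\in\mathcal S_k$. By induction this holds throughout the run. The final memory contains $\Gamma_\star$, so the argument applies to every run.

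The value of $v$ on the memory starts at no more than $r^{2n}$, never increases, and stays at least $\det\Gamma_\star$. Every run that ends in an alarm lowers its logarithm by more than $\varepsilon^2$. The bound on the number of alarms follows. ∎

### F. Proof of Lemma 4

Write $\Gamma=\Gamma_\Lambda$.

(a) Let $\pi=\Gamma^{-1}x$. If $z=(\hat x,s)$ covers $x$, then
$$\|x\|_\Gamma^2=\pi^\top x\le\|\hat x\|_H(\pi^\top H\pi)^{1/2}+s|E^\top\pi|\le\|z\|_\Lambda(\pi^\top\Gamma\pi)^{1/2}=\|z\|_\Lambda\|x\|_\Gamma .$$
The cover $(H\pi,\tau|E^\top\pi|)$ gives equality.

(b) Let $y=(\hat x,s)$ and $Z=Z_c+E\Upsilon F$. Then $Z\phi=\hat x+E(\nu+\Upsilon F\phi)$, and $|\nu+\Upsilon F\phi|\le s$.

(c) Take $Y$ and $\sigma$ from (14). Let $u=Y\Gamma^{-1}x$, so that $\phi:=\phi(x,u)=\Omega\Gamma^{-1}x$. The matrix $G:=\Gamma-\sigma EE^\top=H+(\tau-\sigma)EE^\top$ is positive definite. A Schur complement of (14), evaluated at the vector $\Gamma^{-1}x$, gives
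$$\|Z_c\phi\|_G^2+|F\phi|^2/\sigma\le\gamma^2\|x\|_\Gamma^2 .$$
If $\sigma=0$, then (14) forces $F\phi=0$, and we read the quotient as zero.

Put $\pi=G^{-1}Z_c\phi$, $\hat x=H\pi$, $\nu=(\tau-\sigma)E^\top\pi$ and $s=|\nu|+|F\phi|$. Then $\hat x=Z_c\phi-E\nu$, so $y=(\hat x,s)\in\mathcal Y(x)$. By Cauchy–Schwarz,
$$s^2/\tau\le(\tau-\sigma)|E^\top\pi|^2+|F\phi|^2/\sigma .$$
Adding $\|\hat x\|_H^2=\pi^\top H\pi$ gives
$$\|y\|_\Lambda^2\le\pi^\top G\pi+|F\phi|^2/\sigma\le\gamma^2\|x\|_\Gamma^2.\qquad∎$$

### G. Proof of Lemma 5

Put $\tau:=\beta^{-2}\|\Gamma_\star^{-1/2}E\|^{-2}$, $H:=\Gamma_\star-\tau EE^\top$ and $\Lambda_\star:=\operatorname{blkdiag}(H,\tau)$. Then
$$H\succeq(1-\beta^{-2})\Gamma_\star,\qquad \tau\ge\beta^{-2}\lambda_{\min}(\Gamma_\star)/\|E\|^2,$$
which proves (16).

Fix $x\in\mathcal B_r$, and let $Y=K(x)\Gamma_\star$ and $\gamma'>\gamma$. By (13),
$$\begin{bmatrix}\gamma'^2\Gamma_\star&\ast\\(Z_c+\beta E\Upsilon F)\Omega&\Gamma_\star\end{bmatrix}\succ0\qquad\text{for all }\|\Upsilon\|\le1 .$$
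Petersen's lemma [22], [3] states that if $X+U\Upsilon R+R^\top\Upsilon^\top U^\top\succ0$ for all $\|\Upsilon\|\le1$, then $X\succ\sigma UU^\top+\sigma^{-1}R^\top R$ for some $\sigma>0$. Apply it with $U=[0\ \ \beta E^\top]^\top$ and $R=[F\Omega\ \ 0]$.

After a Schur complement, we obtain (14) with $\gamma'$ in place of $\gamma$ and with middle block $\Gamma_\star-\sigma\beta^2EE^\top$. That block is positive definite, so $\sigma\le\tau$. Enlarging it to $\Gamma_\star-\sigma EE^\top$ preserves the inequality. Finally, let $\gamma'\downarrow\gamma$ along a sequence on which $\sigma\in[0,\tau]$ converges. This gives $\Lambda_\star\in\mathcal F(x)$. ∎

### H. Proof of Theorem 3

Scale $\Gamma_\star$ to have trace $n$, and take $\Lambda_\star$ from Lemma 5. Then $\Lambda_\star\in\mathcal H$. Suppose that $\Lambda_\star\in\mathcal M$ and that $z$ covers $x$. By Lemma 4(a), (16) and $\|E\|\le1$,
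$$|x|^2\le\lambda_{\max}(\Gamma_\star)\|z\|^2_{\Lambda_\star}\le\frac{\lambda_{\max}(\Gamma_\star)}{\det\Lambda_\star}V_{\mathcal M}(z)^2\le M^2V_{\mathcal M}(z)^2 .$$
For $\Lambda\in\mathcal H$, the matrix $N_z^\top\Lambda N_z$ has order $n$ and trace at most $n$. So (5) gives $V_{\mathcal H}(z)\le|z|$.

Let $z_0:=(x(0),0)$ and $z_{k+1}:=y_k+(w(k),0)$. By Lemma 4(b), $z_k$ covers $x(k)$. With $b_k$ as in Appendix C, we claim that $\Lambda_\star\in\mathcal M_k$ and $V_{\mathcal M_k}(z_k)\le b_k$.

The claim holds for $k=0$. If it holds for $k$, then $|x(k)|\le Mb_k\le r$, so $\Lambda_\star\in\mathcal S_k$. By Lemma 4(c) and (a), every positive definite $\Lambda\in\mathcal S_k$ admits $y\in\mathcal Y(x(k))$ with
$$\|y\|_\Lambda\le\gamma\|x(k)\|_{\Gamma_\Lambda}\le\gamma\|z_k\|_\Lambda .$$
Lemma 2 with $z=z_k$ now gives $\Lambda_\star\in\mathcal M_{k+1}$ and
$$V_{\mathcal M_{k+1}}(z_{k+1})\le\gamma b_k+|w(k)|\le b_{k+1}.\qquad∎$$

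### I. Proof of Theorem 4

Scale $\Gamma_\star$ so that $\lambda_{\max}(\Gamma_\star)=r^2$, and take $\Lambda_\star\in\mathcal H$ from Lemma 5. The set $\mathcal H$ is compact because $\operatorname{tr}\Lambda=\operatorname{tr}\Gamma_\Lambda$.

Within a run, let $\bar\Lambda_k$ attain $v(\mathcal M_k)$. By Lemma 4(a) and (10), $x(0)$ has a cover $z_0$ with $\|z_0\|_{\bar\Lambda_0}\le e^{-\varepsilon}$. Put $z_{k+1}:=y_k$. As in Appendix H, $z_k$ covers $x(k)$ and Lemma 2 applies with $z=z_k$.

The induction of Appendix E therefore gives (17) with $z_k$ and $\bar\Lambda_k$ in place of $x(k)$ and $\bar\Gamma_k$. Thus $\|z_k\|_{\bar\Lambda_k}\le\gamma^k$. Lemma 4(a) and $\Gamma_{\bar\Lambda_k}\preceq r^2I$ yield $|x(k)|\le r\gamma^k$, so $\Lambda_\star$ is never discarded.

On $\mathcal H$ we have $H\preceq r^2I$ and $\tau\|E\|^2\le r^2$, so $v(\mathcal H)\le r^{2n+2}/\|E\|^2$. By (16), $v(\mathcal H)/\det\Lambda_\star\le c_\beta\kappa^n$. Each alarm lowers $\ln v$ by more than $\varepsilon^2$, which gives the stated count. ∎

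### J. Proof of Theorem 5

*The family.* Put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \eta=\tfrac12\sqrt{1-\rho^2},\qquad \mu=2^{-1/(q+1)}\gamma,$$
and let $\delta\in(0,1]$ be chosen below. The state consists of $a\in\mathbb R^{q+1}$ and scalars $\xi_0,\dots,\xi_{q+1},\zeta_1,\dots,\zeta_q$. For $\theta\in\{\pm1\}^{q+1}$, let
$$\psi_\theta(a):=\min\Big\{1,\ \max\Big\{0,\ \frac{\min_i\theta_ia_i}{\delta\mu^q}\Big\}\Big\}.$$
This function vanishes outside the open orthant with sign pattern $\theta$. In particular, at most one $\psi_\theta$ is nonzero at any point.

A plant is indexed by signs $s_1,\dots,s_q$ and by distinct patterns $\theta^1,\dots,\theta^q$, all different from $\mathbf 1=(1,\dots,1)$. Put
$$g_j:=\psi_{\theta^j}+\eta\psi_{\mathbf 1},\qquad h_j:=s_j\psi_{\theta^j}+\eta\psi_{\mathbf 1}.$$
The regressor $\phi$ lists $x$, $u$, the $g_j(a)\xi_j$ and the $h_j(a)\zeta_j$. For $j=1,\dots,q$, the dynamics are
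$$\xi_0^+=0,\qquad \xi_1^+=\mu\xi_0,\qquad \xi_{j+1}^+=\mu\,\frac{g_j(a)\xi_j-\rho h_j(a)\zeta_j}{\sqrt{1-\rho^2}},$$
$$\zeta_j^+=u_j,\qquad a^+=\delta\sum_{i=1}^q\xi_{i-1}\theta^i .$$
Let $Z_c$ be the coefficient matrix obtained by replacing the last equation with $a^+=0$. It is the same for all plants.

*The data.* Take one sample at each coordinate vector of $(x,u)$, where all $\psi_\theta$ vanish. For each of $\xi_1,\dots,\xi_q,\zeta_1,\dots,\zeta_q$, take one more sample with that coordinate equal to one, $a=\mathbf 1$, and everything else zero. The resulting $\Phi_0$ is block triangular with diagonal blocks $I$ and $\eta I$. It depends neither on the plant nor on $\delta$. Set $X_1=Z_c\Phi_0$ and $\Theta=\vartheta I$. Then $\mathbf Q=\vartheta I$, and $\mathcal C_1$ is a neighborhood of $Z_c$.

*The certificate.* Let $\Gamma_\star$ be block diagonal, equal to $\Gamma_j=\left[\begin{smallmatrix}1&s_j\rho\\s_j\rho&1\end{smallmatrix}\right]$ on $(\xi_j,\zeta_j)$ for $1\le j\le q$ and to the identity elsewhere. Its trace is $n$, its condition number is $\kappa$, and $\chi=(1-\rho^2)^{-q}$, as stated.

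Freeze $g_j$ and $h_j$, and consider the model $Z_c$ with the gain defined by $u_j=s_j\rho\,\xi_j^+$. Then $\|(\xi_j^+,\zeta_j^+)\|_{\Gamma_j}=|\xi_j^+|$. The row $c_j=(g_j,-\rho h_j)/\sqrt{1-\rho^2}$ satisfies
$$c_j\Gamma_jc_j^\top=\frac{g_j^2-2s_j\rho^2g_jh_j+\rho^2h_j^2}{1-\rho^2}\le1 .$$
Indeed, this quantity equals $\psi_{\theta^j}^2$ where $\psi_{\mathbf 1}=0$, and it is at most $4\eta^2/(1-\rho^2)=1$ elsewhere. Hence $|\xi_{j+1}^+|\le\mu\|(\xi_j,\zeta_j)\|_{\Gamma_j}$. Summing squares shows that the frozen closed loop of $Z_c$ contracts $\|\cdot\|_{\Gamma_\star}$ by the factor $\mu<\gamma$.

The matrices $Q(x)$ and $K(x)$ are bounded uniformly in $x$, in the plant and in $\delta$. So we can fix $\vartheta>0$ small enough that (13) holds with margin $\beta$ for all plants. We then fix $\delta$ small enough that the coefficient matrix of every plant lies in $\mathcal C_1$. This proves (a).

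*The adversary.* Start from $\xi_0=1$, with all other coordinates zero. We choose $\theta^j$ and $s_j$ only after the controller has issued $u(j-1)$. Until then, we answer its evaluations as if $\psi_{\theta^j}=0$.

At that moment, pick $s_j$ with $s_ju_j(j-1)\le0$. Pick $\theta^j$ different from $\mathbf 1,\theta^1,\dots,\theta^{j-1}$ and such that its open orthant contains the $a$-component of no point evaluated so far. This is possible because $2^q+q<2^{q+1}$. All earlier answers remain correct.

We claim that for $j=1,\dots,q$,
$$a(j)=\delta\,\xi_{j-1}(j-1)\,\theta^j,\qquad \xi_i(j)=0\ \ (i\ne j),\qquad \xi_j(j)\ge\mu^j(1-\rho^2)^{-(j-1)/2}.$$
For $j=1$ this holds because $a(0)=0$. Suppose that it holds up to $j$. Then $\xi_{j-1}(j-1)\ge\mu^q$, so $\psi_{\theta^j}(a(j))=1$ and all other $\psi_\theta$ vanish at $a(j)$. Therefore $\xi_{j+1}$ is the only nonzero $\xi$-coordinate at time $j+1$, and
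$$\xi_{j+1}(j+1)=\mu\,\frac{\xi_j(j)-\rho s_ju_j(j-1)}{\sqrt{1-\rho^2}}\ge\frac{\mu\,\xi_j(j)}{\sqrt{1-\rho^2}} .$$
For $j<q$, the formula for $a(j+1)$ follows from the dynamics. This proves the claim. The same computation shows that $x(0),\dots,x(j)$ do not depend on $\theta^i$ or $s_i$ for $i>j$.

The controller is deterministic, so it produces this same trajectory on the plant finally selected. The last inequality with $j=q$ gives
$$|x(q+1)|\ge\mu^{q+1}(1-\rho^2)^{-q/2}=\tfrac12\sqrt\chi\,\gamma^{q+1}.\qquad∎$$
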